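\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mat}{\mathbb{M}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bo}{\mathbf{0}}
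\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Regular variation of a bivariate GARCH(1,1) process]
{A short proof of regular variation for a bivariate GARCH(1,1) process with positive coefficient matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a self-contained proof of the theorem of Matsui and Mikosch that a bivariate GARCH(1,1) process is regularly varying. The assumptions are theirs: positive non-constant coefficient matrices with negative Lyapunov exponent, positive intercepts, a noise density and a moment condition. The proof uses neither Kesten's theorem nor any renewal theorem. Truncation of a harmonic function yields an identity which bounds the tail, shows that it does not degenerate and fixes its constant. A maximum principle then shows that the rescaled law has only one limit point.
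\end{abstract}
\maketitle

\section{The bivariate GARCH(1,1) process and its tails}

In this paper we derive the power law tails of a bivariate GARCH(1,1) process by elementary means. The process is driven by an iid sequence $\bZ_t=(Z_{1,t},Z_{2,t})'$ whose components are centered and have unit variance. With $\bW_t=(\sigma_{1,t}^2,\sigma_{2,t}^2)'$ denoting the vector of squared volatilities, it is defined by
\begin{equation}\label{eq:model}
\bX_t=(\diag \bW_t)^{1/2}\,\bZ_t\,,\qquad \bW_t=\bA_t\bW_{t-1}+\bb\,,\qquad t\in\mathbb Z\,,
\end{equation}
where, for non-negative parameters $\alpha_{ij},\beta_{ij}$,
\[
\bA_t=\begin{pmatrix}
\alpha_{11}Z_{1,t-1}^2+\beta_{11}&\alpha_{12}Z_{2,t-1}^2+\beta_{12}\\
\alpha_{21}Z_{1,t-1}^2+\beta_{21}&\alpha_{22}Z_{2,t-1}^2+\beta_{22}
\end{pmatrix},\qquad
\bb=\begin{pmatrix}\alpha_{01}\\ \alpha_{02}\end{pmatrix}.
\]
Matsui and Mikosch \cite[Proposition 3.2]{MM} showed that $(\bX_t)$ is regularly varying under positivity, contraction, density and moment conditions; see Proposition~\ref{prop:main} below, and St\u aric\u a \cite{St} for an earlier result of this kind. This property guarantees that the extremogram and the cross-extremogram of the process exist.

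The proof in \cite{MM} takes the tails of the linear combinations $\bu'\bW_0$ from Kesten \cite[Theorem 4]{K73}, and passes to the vector $\bW_0$ by a Cram\'er--Wold theorem of Boman and Lindskog \cite{BL}. The difficulty lies in these two results. Kesten's theorem rests on a change of measure, on his renewal theorem for Markov random walks \cite{K74}, and on a separate argument for the positivity of the limit. The implicit renewal theory of Goldie \cite{Go} simplified the scalar case, where Buraczewski and Damek \cite{BD} later gave a simple proof of positivity. For invertible matrices, Alsmeyer and Mentemeier \cite{AM} combined Goldie's method with regeneration, while Guivarc'h and Le Page \cite{GL} used spectral gaps and renewal theory. For non-negative matrices, Collamore and Mentemeier \cite[Theorem 2.5]{CM} avoided the Cram\'er--Wold step by means of nonlinear Markov renewal theory. We refer to Buraczewski et al.\ \cite[Section 4.4]{BDM} for an account of the subject.

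We prove the result without renewal theory or a Cram\'er--Wold theorem, and without limit theorems for a tilted Markov chain. Apart from basic measure theory, we quote only the Perron--Frobenius theorem and the Furstenberg--Kesten formula for the Lyapunov exponent. There are two main steps. In Lemma~\ref{lem:trunc} we find $\kappa>0$ and a \emph{non-negative} function $D$ such that $x^\kappa\,\E[D(\bW_0/x)]$ \emph{increases} to a finite positive constant as $x\to\infty$. It follows that the measures $x^\kappa\,\P(\bW_0/x\in\cdot)$ have limit points and that all of them give $D$ the same positive integral. In Lemma~\ref{lem:unique} a maximum principle shows that any two limit points are proportional, hence equal.

Several ingredients are known. The harmonic functions of Lemma~\ref{lem:harm} are versions of Kesten's eigenfunctions; for their integral form see \cite{GL} and Buraczewski et al.\ \cite{BDGM}. The comparison of $\bW_1$ with $\bA_1\bW_0$, and the form of our constant $K$, go back to \cite{Go}. Limit points of rescaled stationary measures were studied as invariant measures of the linear recursion by Babillot et al.\ \cite{BBE}, by Buraczewski et al.\ \cite{BDGHU} and in \cite{GL}. Lemma~\ref{lem:unique} plays the role of Kesten's Choquet--Deny lemma, whose martingale proof was shortened by Mentemeier \cite{Me}. We adapt instead the classical scalar argument, by a maximum principle and telescoping, from Feller \cite[Section XI.2]{Fe}. Our contribution is the truncation identity, which we have not seen used for this purpose, and its combination with a maximum principle for functions of a matrix argument.

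\section{Some preliminaries}

\subsection{Regular variation}
We write $|\cdot|$ for the Euclidean norm and $\nu(f)=\int f\,d\nu$. A \emph{test function} is a bounded continuous function which vanishes near the origin. The letter $c$ stands for positive constants whose values may change.

Following Basrak and Segers \cite{BS}, we call a strictly stationary sequence $(\bX_t)$ \emph{regularly varying with index $\alpha>0$} if, for each $n\ge1$, there is weak convergence
\begin{equation}\label{eq:rv}
\P\big(x^{-1}(\bX_0,\ldots,\bX_{n-1})\in\cdot\;\big|\;|\bX_0|>x\big)\to
\P\big((\bY_0,\ldots,\bY_{n-1})\in\cdot\big)
\end{equation}
as $x\to\infty$, where $\P(|\bY_0|>r)=r^{-\alpha}$ for $r\ge 1$, and $|\bY_0|$ is independent of $(\bY_0,\ldots,\bY_{n-1})/|\bY_0|$.

\subsection{Non-negative matrices}
For vectors and matrices, $\|\cdot\|$ is the sum of the absolute values of the entries. This norm is submultiplicative. Let $\Mat$ be the set of non-zero $2\times2$ matrices with non-negative entries, and $\Mat_1$ the compact subset of those with norm 1. A matrix or vector is \emph{positive} if all its entries are. If $\ba$ has smallest entry $\min\ba\ge0$, then
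\begin{equation}\label{eq:super}
\|\bM\ba\bN\|\ge(\min\ba)\,\|\bM\|\,\|\bN\|
\end{equation}
for $\bM\in\Mat$ and any non-negative matrix or vector $\bN$. We use two classical facts.

\emph{Perron--Frobenius} (see Seneta \cite[Chapter 1]{Se}). If $\ba$ is positive with spectral radius $\lambda$, then $\lambda^{-n}\ba^n\to\bv\bu'$ for some positive vectors $\bu,\bv$. On positive matrices the spectral radius is strictly increasing in each entry.

\emph{Furstenberg--Kesten} \cite{FK}. For iid matrices with $\E\log^+\|\bA_1\|<\infty$, the Lyapunov exponent $\gamma=\lim_n n^{-1}\log\|\bA_1\cdots\bA_n\|$ exists a.s.\ in $[-\infty,\infty)$ and equals $\lim_n n^{-1}\E\log\|\bA_1\cdots\bA_n\|$.

\subsection{A compact set of measures}\label{sec:compact}
Let $\R_+=[0,\infty)$. Given $C,\kappa>0$, let $\cM$ be the set of measures on $\R_+^2\setminus\{\bo\}$ such that
\begin{equation}\label{eq:class}
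\nu(\|\bw\|>r)\le C\,r^{-\kappa}\,,\qquad r>0\,.
\end{equation}
These measures are uniformly bounded on compact sets, and a bound on an open set passes to vague limits. Hence $\cM$ is a compact metrizable space in the vague topology. Suppose that the test functions $f_k$ have a common bound, vanish on a common neighborhood of $\bo$ and converge locally uniformly to $f$. Then
\begin{equation}\label{eq:joint}
\nu^{(k)}\to\nu\ \text{ in }\cM\qquad\text{implies}\qquad \nu^{(k)}(f_k)\to\nu(f)\,.
\end{equation}
Indeed, this is clear after multiplication by a continuous cutoff with bounded support, and \eqref{eq:class} makes the remainder uniformly small.

\section{Regular variation of the bivariate GARCH(1,1) process}

We now state the result of Matsui and Mikosch. The choice of the matrix norm does not affect it.

\begin{proposition}\label{prop:main}
Suppose that the model \eqref{eq:model} has the following properties.
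\begin{enumerate}
\item The Lyapunov exponent $\gamma$ of $(\bA_t)$ is negative.
\item The law of $\bZ_0$ is absolutely continuous on $\R^2$.
\item For some $p>0$,
\[
\E\big[|\bZ_0|^{2p}\log^+|\bZ_0|\big]<\infty\,,\qquad
\E\Big[\min_{i=1,2}\Big(\sum_{j=1}^2(\alpha_{ij}Z_{j,0}^2+\beta_{ij})\Big)^p\Big]\ge2^{p/2}\,.
\]
\item $\bA_0$ is a.s.\ positive, $\bb$ is positive, and $\alpha_{ij}>0$ for some $i,j\in\{1,2\}$.
\end{enumerate}
Then exactly one $\alpha\in(0,2p]$ satisfies
\[
\lim_{n\to\infty}n^{-1}\log\E\big[\|\bA_1\cdots\bA_n\|^{\alpha/2}\big]=0\,.
\]
The equations \eqref{eq:model} have a strictly stationary causal non-zero solution $(\bX_t)$, and it is regularly varying with index $\alpha$. Moreover, for each $n\ge1$ there is a non-null Radon measure $\mu_n$ on $\R^{2n}\setminus\{\bo\}$ such that
\begin{equation}\label{eq:goal}
x^\alpha\,\P\big(x^{-1}(\bX_1,\ldots,\bX_n)\in\cdot\big)\to\mu_n\,,\qquad x\to\infty\,,
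\end{equation}
vaguely, and in fact against all test functions.
\end{proposition}

Conditions (1)--(4) are assumed from now on. Put $\bPi_0=\bI$, $\bR_0=\bo$ and
\[
\bPi_n=\bA_n\cdots\bA_1\,,\qquad \bR_n=\bA_n\bR_{n-1}+\bb\,,\qquad n\ge1\,.
\]
The pair $(\bPi_n,\bR_n)$ is a function of $\bZ_0,\ldots,\bZ_{n-1}$, and $\bPi_n$ has the law of $\bA_1\cdots\bA_n$. By (3) and independence, $L_n=\|\bPi_n\|+\|\bR_n\|$ has a finite $p$th moment.

\subsection{The index and the stationary solution}\label{sec:index}
This step is standard. By submultiplicativity and H\"older's inequality,
\[
\Lambda(s)=\lim_{n\to\infty}n^{-1}\log\E\|\bPi_n\|^s=\inf_{n\ge1}n^{-1}\log\E\|\bPi_n\|^s\,,\qquad 0\le s\le p\,,
\]
exists and is convex. Let $\zeta_t>0$ be the smallest row sum of $\bA_t$. Applying $\bPi_n$ to $(1,1)'$ gives $\|\bPi_n\|\ge\zeta_1\cdots\zeta_n$, so $\Lambda(s)\ge\log\E\zeta_1^s$. Thus $\Lambda$ is finite and, as $\E\zeta_1^p>1$ by (3), positive for $s$ close to $p$.

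By (1), $\E\log\|\bPi_k\|<0$ for some $k$. Since $(y^s-1)/s\downarrow\log y$ as $s\downarrow0$, we get $\E\|\bPi_k\|^s<1$, hence $\Lambda(s)<0$, for all small $s>0$. By convexity, $\Lambda$ has exactly one zero $\kappa$ in $(0,p]$, we have $\kappa<p$, and $\Lambda<0$ on $(0,\kappa)$. We set $\alpha=2\kappa$.

For $0<s<\kappa$ the moments $\E\|\bPi_n\|^s$ decay geometrically. Therefore
\[
\bW_t=\bb+\sum_{k\ge1}\bA_t\cdots\bA_{t-k+1}\bb
\]
converges a.s.\ and $\E\|\bW_0\|^s<\infty$ for such $s$. This series defines a strictly stationary causal non-zero solution of \eqref{eq:model}. The vector $\bW_0$ is independent of $(\bZ_t)_{t\ge0}$, and
\begin{equation}\label{eq:iterate}
\bW_n=\bPi_n\bW_0+\bR_n\,,\qquad n\ge0\,.
\end{equation}
Our aim is the convergence, as $x\to\infty$, of the measures
\[
\nu_x=x^\kappa\,\P(x^{-1}\bW_0\in\cdot)\,,\qquad x>0\,.
\]

\subsection{Two harmonic functions}
Put $\delta=\E[(\min\bA_1)^\kappa]>0$ and $q=1\wedge\kappa$. We call a function $\phi$ \emph{homogeneous} if $\phi(r\,\cdot)=r^\kappa\phi(\cdot)$ for all $r>0$.

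\begin{lemma}\label{lem:harm}
There are continuous homogeneous functions $h$ on $\R_+^2$ and $g$ on $\Mat$, both lying between $\delta\|\cdot\|^\kappa$ and $\delta^{-1}\|\cdot\|^\kappa$, such that
\begin{equation}\label{eq:harm}
\E h(\bA_1\bw)=h(\bw)\,,\qquad \E g(\bM\bA_1)=g(\bM)\,.
\end{equation}
Moreover, for $\bw\in\R_+^2$ and positive $\bv$,
\begin{equation}\label{eq:incr}
0<h(\bw+\bv)-h(\bw)\le c\,\|\bv\|^q\,\|\bw+\bv\|^{\kappa-q}\,.
\end{equation}
\end{lemma}

\begin{proof}
Split $\bPi_{k(n+1)-1}$ into $k$ blocks of length $n$ separated by single matrices. By \eqref{eq:super},
\[
\E\|\bPi_{k(n+1)-1}\|^\kappa\ge\delta^{k-1}\big(\E\|\bPi_n\|^\kappa\big)^k\,.
\]
Take $k$th roots, let $k\to\infty$ and use $\Lambda(\kappa)=0$. This gives the upper bound in
\[
1\le\E\|\bPi_n\|^\kappa\le\delta^{-1}\,,\qquad n\ge1\,;
\]
the lower bound holds because $\Lambda(\kappa)$ is an infimum. Hence the measures
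\[
\frac1n\sum_{k=1}^n\E\big[\|\bPi_k\|^\kappa\,\mathbf 1(\bPi_k/\|\bPi_k\|\in\cdot)\big]
\]
on $\Mat_1$ converge weakly along a subsequence to a measure $\eta$ with mass in $[1,\delta^{-1}]$. For a continuous homogeneous $\phi$ on $\Mat$, the integral $\eta(\phi)$ is the limit along this subsequence of the Ces\`aro means of the bounded sequence $\E\phi(\bPi_k)$. Replacing $\phi(\bN)$ by $\E\phi(\bN\bA_1)$ or by $\E\phi(\bA_1\bN)$ only shifts the index $k$ by one, so it leaves $\eta(\phi)$ unchanged. Therefore
\[
h(\bw)=\int\|\bN\bw\|^\kappa\,\eta(d\bN)\,,\qquad g(\bM)=\int\|\bM\bN\|^\kappa\,\eta(d\bN)
\]
satisfy \eqref{eq:harm}. Continuity, homogeneity and the upper bounds are clear. The lower bounds follow from \eqref{eq:harm} and \eqref{eq:super}. For \eqref{eq:incr}, integrate
\[
0<(y+z)^\kappa-y^\kappa\le(1\vee\kappa)\,z^q(y+z)^{\kappa-q}
\]
with $y=\|\bN\bw\|$ and $z=\|\bN\bv\|>0$.
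\end{proof}

\subsection{A truncation identity}
Since $\bPi_n\to\bo$ in probability, we can fix $m\ge1$ such that $\xi=\delta^{-1}\|\bPi_m\|^\kappa$ satisfies $\P(\xi\le\delta/4)\ge1/2$. By Lemma~\ref{lem:harm},
\begin{equation}\label{eq:xi}
\E h(\bPi_m\bw)=h(\bw)\,,\qquad h(\bPi_m\bw)\le\xi\,\|\bw\|^\kappa\le\delta^{-1}\xi\,h(\bw)\,.
\end{equation}
Define
\[
D(\bw)=h(\bw)\wedge1-\E\big[h(\bPi_m\bw)\wedge1\big]\,,\qquad
K=\E\big[h(\bW_m)-h(\bPi_m\bW_0)\big]\,.
\]
The function $D$ is bounded and continuous, and $D\ge0$ by Jensen's inequality. From \eqref{eq:iterate}, \eqref{eq:incr} and independence we get
\[
0<K\le c\,\E[L_m^\kappa]\;\E\big[(1+\|\bW_0\|)^{\kappa-q}\big]<\infty\,.
\]

\begin{lemma}\label{lem:trunc}
All $\nu_x$ belong to the compact set $\cM$ of Section~\ref{sec:compact} with $C=8K/\delta$. Every limit point $\nu$ of $\nu_x$, as $x\to\infty$, satisfies $\nu(D)=K$.
\end{lemma}

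\begin{proof}
The function $h$ is homogeneous, $\bW_0$ is independent of $\bPi_m$, and $\bW_m$ has the law of $\bW_0$. Hence
\begin{equation}\label{eq:key}
\nu_x(D)=\E\big[h(\bW_m)\wedge x^\kappa-h(\bPi_m\bW_0)\wedge x^\kappa\big]\;\uparrow\;K\,,\qquad x\uparrow\infty\,,
\end{equation}
where the convergence is monotone because $h(\bW_m)\ge h(\bPi_m\bW_0)$.

If $1\le h(\bw)\le2$, then \eqref{eq:xi} shows that $h(\bPi_m\bw)\le1/2$ with probability at least $1/2$, so $D(\bw)\ge1/4$. Since $D\ge0$ everywhere, \eqref{eq:key} with $x^\kappa=y$ gives
\[
\P(y\le h(\bW_0)\le2y)\le4K/y\,,\qquad y>0\,.
\]
Summing over $y,2y,4y,\ldots$ we obtain $\P(h(\bW_0)\ge y)\le8K/y$. As $h\ge\delta\|\cdot\|^\kappa$, this proves $\nu_x\in\cM$.

To pass to a limit point in \eqref{eq:key} it suffices, by \eqref{eq:joint}, to show that the integral of $D$ near the origin is small uniformly on $\cM$. If $\|\bw\|^\kappa\le\eps\le\delta$, then $h(\bw)\le1$, and \eqref{eq:xi} yields
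\[
D(\bw)=\E\big[(h(\bPi_m\bw)-1)^+\big]\le\E\big[(\xi\|\bw\|^\kappa-1)^+\big]\,.
\]
Thus, for every $\nu\in\cM$,
\[
\int_{\|\bw\|^\kappa\le\eps}D\,d\nu
\le\E\Big[\xi\int_{1/\xi}^\infty\nu\big(y<\|\bw\|^\kappa\le\eps\big)\,dy\Big]
\le C\,\E\big[\xi\log^+(\eps\xi)\big]\,.
\]
The last term tends to 0 as $\eps\downarrow0$, since $\xi$ has a moment of order $p/\kappa>1$.
\end{proof}

The tail bound lets us take limits through random maps. This is the dominated convergence argument behind the lemma of Breiman \cite{Br}; see Basrak et al.\ \cite{BaDM} for its multivariate form.

\begin{lemma}\label{lem:maps}
Let $F(\bw,\eps)$ be a random continuous function on $\R_+^2\times\R_+$ which is bounded by a constant and vanishes when $L\,(\|\bw\|+\eps)\le1$. Assume that $L\ge0$, $\E L^\kappa<\infty$ and $(F,L)$ is independent of $\bW_0$. If $x_k\to\infty$ and $\nu_{x_k}\to\nu$, then
\[
x_k^\kappa\,\E F(\bW_0/x_k,1/x_k)\to\E\int F(\bw,0)\,\nu(d\bw)\,,
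\]
and the limit is finite.
\end{lemma}

\begin{proof}
Conditionally on $(F,L)$, the convergence is a case of \eqref{eq:joint}. By Lemma~\ref{lem:trunc} and $\|\bW_0\|\ge\|\bb\|$, the conditional terms are dominated by
\[
c\,x_k^\kappa\,\P\big(L\,(\|\bW_0\|+1)>x_k\mid L\big)\le c\,L^\kappa\,.\qedhere
\]
\end{proof}

\subsection{A maximum principle}
Let $\cL\subset\cM$ be the set of limit points of $\nu_x$ as $x\to\infty$. It is non-empty and compact. For $r>0$ define $T_r$ by $(T_r\nu)(f)=r^{-\kappa}\int f(r\bw)\,\nu(d\bw)$. Since $T_r\nu_x=\nu_{x/r}$, we have $T_r\cL=\cL$. Stationarity and Lemma~\ref{lem:maps}, with $F(\bw,\eps)=f(\bA_1\bw+\eps\bb)$ and $L=cL_1$, give
\begin{equation}\label{eq:inv}
\nu(f)=\E\int f(\bA_1\bw)\,\nu(d\bw)
\end{equation}
for all $\nu\in\cL$ and all test functions $f$.

\begin{lemma}\label{lem:unique}
The measures $\nu_x$ converge in $\cM$ to a non-null measure $\nu$, and $T_r\nu=\nu$ for all $r>0$.
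\end{lemma}

\begin{proof}
Fix a test function $f$ and put
\[
Q(\nu,\bM)=\frac1{g(\bM)}\int f(\bM\bw)\,\nu(d\bw)\,,\qquad \nu\in\cL\,,\ \bM\in\Mat\,.
\]
This function is continuous by \eqref{eq:joint}, and
\begin{equation}\label{eq:scale}
Q(\nu,r\bM)=Q(T_r\nu,\bM)\,,\qquad r>0\,.
\end{equation}
So $Q$ takes all its values on the compact set $\cL\times\Mat_1$ and is bounded. Apply \eqref{eq:inv} to the test function $f(\bM\,\cdot)$. It shows that every linear combination $H$ of the functions $Q(\nu,\cdot)$, $\nu\in\cL$, satisfies
\[
H(\bM)=\E\Big[\frac{g(\bM\bA_1)}{g(\bM)}\,H(\bM\bA_1)\Big]\,,\qquad\bM\in\Mat\,.
\]
The weight is positive and has mean 1 by \eqref{eq:harm}. Hence $H(\bM\bA_1)=H(\bM)$ a.s.\ whenever $|H|$ is maximal at $\bM$.

Let $\ba$ be any positive matrix in the support of $\bA_1$, with spectral radius $\lambda$ and $\lambda^{-n}\ba^n\to\bv\bu'$. By continuity of $H$ and induction we obtain the maximum principle:
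\begin{equation}\label{eq:max}
\text{if $|H|$ is maximal at $\bM$, then $H(\bM\ba^n)=H(\bM)$ for all $n\ge1$.}
\end{equation}
We use it twice. In both cases we write $\bM_n=\lambda^{-n}\bM\ba^n$, so that $\bM_n\to\bM\bv\bu'\in\Mat$.

\smallskip
\emph{Every limit point is scale invariant.}
Consider
\[
\Delta(\nu,\bM)=Q(\nu,\lambda\bM)-Q(\nu,\bM)=Q(T_\lambda\nu,\bM)-Q(\nu,\bM)\,.
\]
By \eqref{eq:scale} and compactness, $|\Delta|$ attains its maximum over $\cL\times\Mat$ at some point $(\nu,\bM)$. Put $s_n=Q(\nu,\bM\ba^n)$. By \eqref{eq:max}, $\Delta(\nu,\bM)=Q(\nu,\lambda\bM\ba^n)-s_n$ for all $n$, and therefore
\[
s_{n+1}-s_n-\Delta(\nu,\bM)=Q(T_{\lambda^{n+1}}\nu,\bM_{n+1})-Q(T_{\lambda^{n+1}}\nu,\bM_n)\,.
\]
The right-hand side tends to 0, because $Q(\cdot,\bM_n)$ converges uniformly on the compact set $\cL$. Thus the increments of the bounded sequence $(s_n)$ converge to $\Delta(\nu,\bM)$, which must then be 0. Hence $\Delta$ vanishes identically. Evaluating it at $\bI$ and varying $f$, we get $T_\lambda\nu=\nu$ for every $\nu\in\cL$.

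For $\nu\in\cL$, the set $\{r>0:T_r\nu=\nu\}$ is a closed multiplicative subgroup of $(0,\infty)$. We have just shown that it contains the spectral radius of $\bA_1$ a.s. Choose $i,j$ with $\alpha_{ij}>0$. When the other coordinate of $\bZ_0$ is fixed, this spectral radius is strictly increasing in $Z_{j,0}^2$. By (2) and Fubini's theorem, its law has no atoms. Proper closed subgroups of $(0,\infty)$ are countable, so $T_r\nu=\nu$ for all $r>0$.

\smallskip
\emph{Any two limit points coincide.}
Let $\nu,\widetilde\nu\in\cL$. They are scale invariant and, by Lemma~\ref{lem:trunc}, non-null. As $\bu$ is positive, their images under $\bw\mapsto\bu'\bw$ are finite positive multiples of $y^{-\kappa-1}dy$ on $(0,\infty)$. Choose $\theta>0$ such that $\nu$ and $\theta\widetilde\nu$ have the same image, and put
\[
H=Q(\nu,\cdot)-\theta\,Q(\widetilde\nu,\cdot)\,.
\]
By \eqref{eq:scale}, $H$ is constant on rays, so $|H|$ is maximal at some $\bM\in\Mat_1$. By \eqref{eq:max},
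\[
H(\bM)=\lim_{n\to\infty}H(\bM_n)=H(\bM\bv\bu')=0\,,
\]
where the last equality holds because $f(\bM\bv\bu'\bw)$ depends on $\bw$ only through $\bu'\bw$. Thus $H(\bI)=0$ for every $f$, that is, $\nu=\theta\widetilde\nu$. Finally, $\nu(D)=\widetilde\nu(D)=K\in(0,\infty)$ forces $\theta=1$. Since $\cM$ is compact, $\nu_x$ converges to its only limit point.
\end{proof}

\subsection{The finite-dimensional distributions}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The index $\alpha=2\kappa$ and the solution were found in Section~\ref{sec:index}. Fix $n\ge1$ and define the random continuous map
\[
G(\bw,\eps)=\Big(\big(\diag(\bPi_t\bw+\eps\bR_t)\big)^{1/2}\,\bZ_t\Big)_{t=0,\ldots,n-1}\,.
\]
It is independent of $\bW_0$, and \eqref{eq:iterate} gives $G(x^{-2}\bW_0,x^{-2})=x^{-1}(\bX_0,\ldots,\bX_{n-1})$. Moreover,
\[
|G(\bw,\eps)|^2\le(\|\bw\|+\eps)\sum_{t=0}^{n-1}L_t\,|\bZ_t|^2\,.
\]
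The sum has a finite moment of order $\kappa$, since $L_t$ and $\bZ_t$ are independent. For a test function $f$ on $\R^{2n}$, Lemma~\ref{lem:maps} with $F=f\circ G$ and Lemma~\ref{lem:unique} now yield
\[
x^{\alpha}\,\E f\big(x^{-1}(\bX_0,\ldots,\bX_{n-1})\big)\to\mu_n(f)\,,\qquad
\mu_n=\int\P\big(G(\bw,0)\in\cdot\big)\,\nu(d\bw)\,.
\]
These limits are finite, so $\mu_n$ is finite on sets bounded away from $\bo$. Both coordinates of $\bZ_0$ are a.s.\ non-zero. Hence so is the first block of $G(\bw,0)$ for $\bw\ne\bo$, and $\mu_n(\by_0\ne\bo)>0$, where $\by=(\by_0,\ldots,\by_{n-1})$ denotes a point of $\R^{2n}$. By stationarity, \eqref{eq:goal} follows.

Since $G(r^2\bw,0)=r\,G(\bw,0)$, the scale invariance of $\nu$ gives $\mu_n(r\,\cdot)=r^{-\alpha}\mu_n(\cdot)$. In particular, for $r>0$ and Borel sets $S$,
\[
\mu_n\big(|\by_0|>r,\ \by/|\by_0|\in S\big)=r^{-\alpha}\,\mu_n\big(|\by_0|>1,\ \by/|\by_0|\in S\big)\,.
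\]
So the set $\{|\by_0|>1\}$ has finite positive mass and a null boundary. Consequently the conditional laws in \eqref{eq:rv} converge weakly to the normalized restriction of $\mu_n$ to this set. The last display is the required product form of the limit.
\end{proof}

\begin{remark}
The statement which \cite{MM} takes from Kesten is a consequence of Lemma~\ref{lem:unique}. For $\bu\ne\bo$, scale invariance gives $\nu(\bu'\bw=1)=0$, and hence
\[
x^{\alpha/2}\,\P(\bu'\bW_0>x)\to\nu(\bu'\bw>1)\,,\qquad x\to\infty\,.
\]
By \eqref{eq:inv}, $\nu$ is concentrated on the positive vectors. The limit is therefore positive when the entries of $\bu$ are non-negative. In particular, both volatilities have tail index $\alpha$.
\end{remark}

\begin{remark}
From condition (3) we used only $\E|\bZ_0|^{2p}<\infty$ and $\E\zeta_1^p>1$. Thus the logarithmic factor may be dropped, $2^{p/2}$ may be replaced by any number larger than 1, and always $\alpha<2p$. The dimension played no role, so the same proof covers the $d$-variate model under the corresponding conditions. Positivity of $\bA_0$, on the other hand, was used throughout. As in Proposition 3.2 of \cite{MM}, diagonal and triangular coefficient matrices are not covered.
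\end{remark}

\end{document}
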